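\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sS}{\mathsf S}
\newcommand{\sA}{\mathsf A}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sE}{\mathsf E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bd}{{\boldsymbol d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Partially Observed Risk-Sensitive Mean Field Games\\
in Discrete Time: A Proof Without Belief States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
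\maketitle

\begin{abstract}
We give short proofs of the theorems of Saldi, Ba\c{s}ar and Raginsky on
discrete-time partially observed mean-field games with a finite-horizon
risk-sensitive cost. We assume Polish state and observation spaces, a compact
metric action space, a bounded continuous one-stage cost, a weakly continuous
transition kernel, and an observation kernel that is continuous in total
variation. Under these conditions a mean-field equilibrium exists, and the
policy of any such equilibrium is an approximate Nash equilibrium of all
sufficiently large finite games. Policies may randomize and may use the
agent's own past observations and actions. The first statement follows from a
change of measure and Kakutani's theorem, and the second from one coupling.
Neither filtering nor dynamic programming is used. The original moment
conditions, uniform continuity conditions in the mean-field term, and
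hypothesis of a deterministic continuous equilibrium policy are not needed.
\end{abstract}

\noindent\textbf{Keywords:} Mean field games, partial observation,
risk-sensitive cost, change of measure, coupling.

\section{Introduction}\label{sec:intro}

Mean-field game theory, which originates in \cite{HMC,LL}, studies a game
between many weakly interacting agents through a control problem for one
agent. In that problem the empirical distribution of the population is
replaced by a deterministic flow of measures. Two facts justify the
replacement. First, some flow is reproduced by a policy that is optimal
against it; the pair is called a mean-field equilibrium. Second, when a large
finite population uses this policy, no agent gains much by deviating.

Saldi, Ba\c{s}ar and Raginsky \cite{SBR} proved both facts for discrete-time
games in which each agent observes its own state through noise and minimizes
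the expected exponential of its total cost. For existence, they add the
accumulated cost to the state, pass to the belief-state Markov decision
process, and construct a fixed-point map from its Bellman equation. Closedness
of this map rests on the weak continuity of the filter in the flow, which is
proved in \cite{SBRpo} by the method of \cite{FKZ}, and on the convergence of
value functions as in \cite{SBRmn,SBRrs}. For the approximation theorem, they
enlarge the state again to make the policy Markov, assume that the policy is
deterministic and continuous, and reduce to continuous deviations.

In this paper both theorems are proved directly in the original model. For
existence, we represent a policy by the joint law of its inputs and outputs
when it is fed independent observations from a fixed distribution. These laws
form a compact convex set, on which the cost is affine and depends
continuously on the law and the flow. Kakutani's theorem therefore applies to
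the ordinary best-response map. For the approximation theorem, we couple each
agent with a copy that faces the deterministic flow. With high probability the
two receive \emph{identical} observations. They can then take identical
actions, however irregular the policy is.

The tools have a long history. The change of measure that makes observations
independent was used by Fleming and Pardoux \cite{FP} for diffusions, and is
Witsenhausen's static reduction \cite{Wit} in discrete time. Representing
strategies by joint laws in a fixed-point argument follows Milgrom and Weber
\cite{MW}. The closest precedent for our existence proof is Y\"uksel
\cite[Section~5.4.2]{Yuk}, who obtains optimal policies for partially observed
control problems by static reduction instead of beliefs; see also the survey
\cite{SY}. Approximation by models that admit such a change of measure is
studied in \cite{HY}. Related compactness arguments appear in \cite{SSY} for
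mean-field games between teams and in \cite{ZZY} for a continuous-time
partially observed model. Coupling with independent copies is the classical
method for propagation of chaos \cite{Szn}, and measurable optimal couplings
were used in discrete-time mean-field control by Motte and Pham \cite{MP}. Our
contribution is to show that these tools give a short proof of the theorems of
\cite{SBR}, under a subset of their hypotheses.

Sections~\ref{sec:model} and~\ref{sec:mfg} describe the finite game and its
limit. Existence is proved in Section~\ref{sec:proof1}. The approximation
theorem is stated in Section~\ref{sec:approx} and proved in
Section~\ref{sec:proof2}. Section~\ref{sec:inf} treats the discounted
infinite-horizon cost, Section~\ref{sec:ex} gives an example, and
Section~\ref{sec:conc} concludes.

\medskip
\noindent\textbf{Notation.} If $\sE$ is Polish, $C_b(\sE)$ is the space of
bounded continuous real functions on $\sE$, and $\cP(\sE)$ is the Polish space
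of Borel probability measures on $\sE$ with the weak topology. We put
$\|p-p'\|_{TV}=\sup_B|p(B)-p'(B)|$. If $e_n\to e$ in $\sE$ and $p_n\to p$ in
$\cP(\sE')$, then $\delta_{e_n}\otimes p_n\to\delta_e\otimes p$
\cite[Theorem~2.8]{Bil}. Hence
\begin{equation}\label{eq:joint}
(e,p)\longmapsto\int f(e,e')\,p(de')
\quad\text{is continuous for every }f\in C_b(\sE\times\sE').
\end{equation}

\section{Finite Player Game Model}\label{sec:model}

The state, action and observation spaces $\sS$, $\sA$ and $\sY$ are Polish,
and time runs over $t=0,\dots,T$. Agent $i\in\{1,\dots,N\}$ has state
$s_i(t)$, observation $y_i(t)$ and action $a_i(t)$; we suppress their
dependence on $N$. Its history before time $t$ and the mean-field term are
\[
h_i(t)=\bigl(y_i(0),a_i(0),\dots,y_i(t-1),a_i(t-1)\bigr),
\qquad d_t=\frac1N\sum_{i=1}^N\delta_{s_i(t)},
\]
with $h_i(0)$ empty. A \emph{policy} $\pi=(\pi_t)_{t=0}^T$ consists of
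stochastic kernels $\pi_t$ on $\sA$ given $(\sY\times\sA)^t\times\sY$. We
write $\Pi$ for the set of policies.

Under a profile $\bpi=(\pi^1,\dots,\pi^N)\in\Pi^N$, the initial states are
independent with law $\kappa_0$. Each period consists of three successive
draws,
\begin{equation}\label{eq:dyn}
\begin{gathered}
y_i(t)\sim l(\,\cdot\,|s_i(t)),\qquad
a_i(t)\sim\pi^i_t(\,\cdot\,|h_i(t),y_i(t)),\\
s_i(t+1)\sim q(\,\cdot\,|s_i(t),a_i(t),d_t),
\end{gathered}
\end{equation}
each made independently across agents given all earlier draws. Here
$l:\sS\to\cP(\sY)$ is the observation kernel and
$q:\sS\times\sA\times\cP(\sS)\to\cP(\sS)$ is the transition kernel.

Fix a one-stage cost $m:\sS\times\sA\times\cP(\sS)\to[0,\infty)$, a risk
factor $\lambda>0$ and a discount factor $\beta\in(0,1]$. We write paths as
$\bs=(s_0,\dots,s_T)$, and likewise $\by$, $\ba$, $\bd$. Elements $\bmu$ of
$\cM=\cP(\sS)^{T+1}$ are called \emph{flows}. Agent $i$ minimizes
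\[
W_i^{(N)}(\bpi)=E\bigl[G(\bs_i,\ba_i,\bd)\bigr],\qquad\text{where}\quad
G(\bs,\ba,\bmu)=\exp\Bigl(\lambda\sum_{t=0}^T\beta^t m(s_t,a_t,\mu_t)\Bigr).
\]

\begin{definition}\label{def:nash}
A profile $\bpi$ is an \emph{$\varepsilon$-Nash equilibrium} if
$W_i^{(N)}(\bpi)\le W_i^{(N)}(\bpi_{-i},\pi)+\varepsilon$ for all $i$ and all
$\pi\in\Pi$, where $(\bpi_{-i},\pi)$ is $\bpi$ with $\pi^i$ replaced by $\pi$.
\end{definition}

Our only standing hypothesis consists of parts (a)--(d) of
\cite[Assumption~1]{SBR}.

\begin{assumption}\label{as}
\leavevmode
\begin{itemize}
\item[(a)] $m$ is continuous and bounded by a constant $K$.
\item[(b)] $q$ is weakly continuous, jointly in its three arguments.
\item[(c)] $l$ is continuous in total variation.
\item[(d)] $\sA$ is compact.
\end{itemize}
\end{assumption}

By (a), $G$ is bounded and continuous. The finite-horizon proofs use no other
property of the cost.

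\section{The Mean-Field Game and Its Equilibria}\label{sec:mfg}

Given $\pi\in\Pi$ and $\bmu\in\cM$, consider one agent that starts from
$\kappa_0$ and follows \eqref{eq:dyn} with policy $\pi$ and with $\mu_t$ in
place of $d_t$. Let $P^{\pi,\bmu}$ be the law of its path $(\bs,\by,\ba)$, and
put
\[
J_\bmu(\pi)=E^{\pi,\bmu}\bigl[G(\bs,\ba,\bmu)\bigr].
\]

\begin{definition}\label{def:mfe}
We call $(\pi^*,\bmu^*)\in\Pi\times\cM$ a \emph{mean-field equilibrium} if
$\pi^*$ minimizes $J_{\bmu^*}$ over $\Pi$ and, for every $t$, the law of $s_t$
under $P^{\pi^*,\bmu^*}$ is $\mu_t^*$.
\end{definition}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{as}, a mean-field equilibrium exists.
\end{theorem}

\begin{remark}\label{rem:same}
In \cite{SBR}, equilibria are defined for the enlarged state $x_t=(s_t,c_t)$,
$t\le T+1$, where $c_t=\sum_{k<t}\beta^km(s_k,a_k,\mu_k)$, and the only cost
is $e^{\lambda c_{T+1}}$. The policies are the same, apart from an irrelevant
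action at time $T+1$. A flow on the enlarged space enters that model only
through its $\sS$-marginals $\bmu$, and the cost of $\pi$ is $J_\bmu(\pi)$.
Thus an equilibrium there gives one here by taking marginals. Conversely, an
equilibrium here gives one there, with the same policy, by taking the laws of
the $x_t$. So Theorem~\ref{thm:exist} contains the existence theorem of
\cite[Section~3]{SBR}.
\end{remark}

The proof has three steps: (i) we approximate $l$ by kernels that have
continuous densities with respect to one measure $\nu$; (ii) we use $\nu$ to
map the policies onto a compact convex set, on which the law of the states and
actions is continuous; (iii) we find a fixed point of the best-response map on
that set.

\section{Proof of Theorem~\ref{thm:exist}}\label{sec:proof1}

Fix a dense sequence $(s^j)_{j\ge1}$ in $\sS$, and let
$\nu=\sum_{j\ge1}2^{-j}\,l(\,\cdot\,|s^j)\in\cP(\sY)$.

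\begin{lemma}\label{lem:density}
For every $\eta>0$ there is a continuous $\ell:\sS\times\sY\to[0,\infty)$ such
that $l_\eta(dy|s)=\ell(s,y)\,\nu(dy)$ is a stochastic kernel and
$\|l(\,\cdot\,|s)-l_\eta(\,\cdot\,|s)\|_{TV}\le\eta$ for all $s$.
\end{lemma}

\begin{proof}
We have $l(\,\cdot\,|s^j)\ll\nu$, and $C_b(\sY)$ is dense in $L^1(\nu)$.
Taking positive parts and normalizing, we find probability densities
$g_j\in C_b(\sY)$ with $\|l(\,\cdot\,|s^j)-g_j\nu\|_{TV}<\eta/2$. Put
\[
w_j(s)=\frac{\bigl(\eta-\|l(\,\cdot\,|s)-g_j\nu\|_{TV}\bigr)^+}
{2^j\,\|g_j\|_\infty},
\qquad
\ell(s,y)=\frac{\sum_jw_j(s)g_j(y)}{\sum_jw_j(s)}.
\]
By Assumption~\ref{as}(c), each $w_j$ is continuous, and at every $s$ some
$w_j$ is positive. Both series converge uniformly, since
$\|g_j\|_\infty\ge1$. Hence $\ell$ is continuous. Finally,
$l_\eta(\,\cdot\,|s)$ is a mixture of probability measures $g_j\nu$ that lie
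within $\eta$ of $l(\,\cdot\,|s)$.
\end{proof}

Write $h_t=(y_0,a_0,\dots,y_{t-1},a_{t-1})$. Feeding a policy $\pi$ with
independent observations of law $\nu$ produces the probability measure
\[
R^\pi(d\by,d\ba)=\prod_{t=0}^T\nu(dy_t)\,\pi_t(da_t|h_t,y_t).
\]
Let $\cR=\{R^\pi:\pi\in\Pi\}$. This set does not depend on the flow.

\begin{lemma}\label{lem:compact}
The set $\cR$ is convex and compact in $\cP((\sY\times\sA)^{T+1})$.
\end{lemma}

\begin{proof}
A probability measure $R$ lies in $\cR$ if and only if, under $R$, each $y_t$
has law $\nu$ and is independent of $h_t$. Necessity is clear. For
sufficiency, let $\pi_t$ be a regular conditional law of $a_t$ given
$(h_t,y_t)$; then $R=R^\pi$. The condition says that
\[
\int f(h_t)g(y_t)\,dR=\int g\,d\nu\int f(h_t)\,dR
\]
for all $t$ and all bounded continuous $f$ and $g$. These equations are linear
in $R$ and pass to weak limits, so $\cR$ is convex and closed. It is tight
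because each $y_t$ has law $\nu$ and $\sA$ is compact. Prokhorov's theorem
gives compactness.
\end{proof}

\begin{proposition}\label{prop:cont}
The law of $(\bs,\ba)$ under $P^{\pi,\bmu}$ depends on $\pi$ only through
$R^\pi$. Denote it by $\Theta(R^\pi,\bmu)$. The map
$\Theta:\cR\times\cM\to\cP(\sS^{T+1}\times\sA^{T+1})$ is continuous, and it is
affine in its first argument.
\end{proposition}

\begin{proof}
Fix a continuous $F:\sS^{T+1}\times\sA^{T+1}\to[0,1]$. It suffices to show
that $E^{\pi,\bmu}[F]$ is a continuous function of $(R^\pi,\bmu)$ that is
affine in $R^\pi$.

Suppose first that $l(dy|s)=\ell(s,y)\nu(dy)$ with $\ell\ge0$ continuous. Let
\[
Q(d\bs|\ba,\bmu)=\kappa_0(ds_0)\prod_{t=0}^{T-1}q(ds_{t+1}|s_t,a_t,\mu_t).
\]
Neither $\nu$ nor $\pi_t$ has a state among its arguments. By Tonelli's
theorem, the integrations over states in $E^{\pi,\bmu}[F]$ can therefore be
moved inside all the others. This gives $E^{\pi,\bmu}[F]=I_F(R^\pi,\bmu)$,
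where
\[
I_F(R,\bmu)=\int\!\!\int\Bigl[F(\bs,\ba)\prod_{t=0}^T\ell(s_t,y_t)\Bigr]
\,Q(d\bs|\ba,\bmu)\,R(d\by,d\ba).
\]
This is affine in $R$. If the bracket is replaced by its minimum with $n$, the
integral is continuous in $(R,\bmu)$: integrate out $s_T,\dots,s_0$ and then
$(\by,\ba)$, using \eqref{eq:joint} and Assumption~\ref{as}(b). Taking the
supremum over $n$ shows that $I_F$ is lower semicontinuous. So is $I_{1-F}$.
Since $I_F+I_{1-F}=1$ on $\cR\times\cM$, both are continuous there.

For general $l$, replace $l$ by the kernel $l_\eta$ of
Lemma~\ref{lem:density}, one period at a time. The replacement at time $t$
changes the expectation of $F$ by at most $\eta$. Indeed, it only changes the
conditional law of $y_t$, against which a $[0,1]$-valued function is
integrated. The total change is at most $(T+1)\eta$, for all $\pi$ and $\bmu$.
Thus $E^{\pi,\bmu}[F]$ is a uniform limit of continuous functions of
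$(R^\pi,\bmu)$ that are affine in $R^\pi$, and so is itself such a function.
\end{proof}

We use the Kakutani--Fan--Glicksberg theorem \cite[Corollary~17.55]{AB}: a
set-valued map from a nonempty compact convex subset of a locally convex
Hausdorff space into itself has a fixed point if its graph is closed and its
values are nonempty and convex. Here the space is that of finite signed
measures, with the topology induced by bounded continuous functions.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Put $\tilde J(R,\bmu)=\int G(\bs,\ba,\bmu)\,\Theta(R,\bmu)(d\bs,d\ba)$, so
that $J_\bmu(\pi)=\tilde J(R^\pi,\bmu)$. By Proposition~\ref{prop:cont} and
\eqref{eq:joint}, $\tilde J$ is continuous, and it is affine in $R$.

Let $\Theta_t(R,\bmu)$ be the $s_t$-marginal of $\Theta(R,\bmu)$. By the
definition of $P^{\pi,\bmu}$, it depends on $\bmu$ only through
$\mu_0,\dots,\mu_{t-1}$. Hence the equations
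\[
\mu_t=\Theta_t(R,\bmu),\qquad t=0,\dots,T,
\]
determine a flow $\bmu=\Lambda(R)$ recursively. By induction on $t$, $\Lambda$
is continuous. Define
\[
\Gamma(R)=\bigl\{R'\in\cR:\ \tilde J(R',\Lambda(R))\le\tilde J(R'',\Lambda(R))
\text{ for all }R''\in\cR\bigr\}.
\]
The values of $\Gamma$ are nonempty since $\cR$ is compact, and convex since
$\tilde J$ is affine in its first argument. The graph is closed since
$\tilde J$ and $\Lambda$ are continuous. So there is $R^*\in\Gamma(R^*)$.
Choose $\pi^*$ with $R^{\pi^*}=R^*$ and let $\bmu^*=\Lambda(R^*)$. The
definitions of $\Gamma$ and $\Lambda$ give the two conditions of
Definition~\ref{def:mfe}.
\end{proof}

\section{Approximation of Nash Equilibria}\label{sec:approx}

We now return to the game with $N$ agents and state the main theorem.

\begin{theorem}\label{thm:nash}
Let Assumption~\ref{as} hold and let $(\pi^*,\bmu^*)$ be any mean-field
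equilibrium. For every $\varepsilon>0$ there is $N(\varepsilon)$ such that
$(\pi^*,\dots,\pi^*)$ is an $\varepsilon$-Nash equilibrium of the $N$-agent
game whenever $N\ge N(\varepsilon)$.
\end{theorem}

\begin{remark}\label{rem:full}
The theorem of \cite[Section~5]{SBR} is a special case. It assumes a
deterministic equilibrium policy, and rewrites it as a function of the
observations alone by substituting the earlier decision rules for the past
actions. This does not change $P^{\pi,\bmu}$, so by Remark~\ref{rem:same} the
rewritten policy is covered by Theorem~\ref{thm:nash}. The deviations allowed
there use only observations, and so belong to $\Pi$. The enlarged $N$-agent
game of \cite{SBR} has the costs $W_i^{(N)}$ by construction, so the
conclusion holds for it too. We use neither the moment conditions
\cite[Assumption~1(e),(f)]{SBR} nor any part of \cite[Assumption~2]{SBR}. We
do not claim that a deterministic equilibrium exists under
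Assumption~\ref{as} alone.
\end{remark}

The proof again has three steps: (i) we pair every agent, including one that
deviates, with a copy that faces $\bmu^*$; (ii) we show by induction on time
that, with high probability, an agent and its copy have close states and equal
histories; (iii) we compare their costs and use the optimality of $\pi^*$.

\section{Proof of Theorem~\ref{thm:nash}}\label{sec:proof2}

Give $\sS$ a complete compatible metric $\rho\le1$. Let $D(p,p')$ be the
minimum of $E[\rho(X,X')]$ over all couplings $X\sim p$, $X'\sim p'$. This
Wasserstein distance metrizes $\cP(\sS)$ \cite[Theorem~6.9]{Vil}. We need two
standard couplings, both measurable in $(p,p')$.
\begin{itemize}
\item The \emph{optimal coupling} satisfies $E[\rho(X,X')]=D(p,p')$. It can be
chosen measurably, because optimal plans for a continuous nonnegative cost on
Polish spaces admit a measurable selection \cite[Corollary~5.22]{Vil}.
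\item The \emph{maximal coupling}, on any Polish space, satisfies
$P(X\ne X')=\|p-p'\|_{TV}$. It puts $p\wedge p'$ on the diagonal and, if
$p\neq p'$, adds $(p-p\wedge p')\otimes(p'-p\wedge p')/\|p-p'\|_{TV}$. It is
measurable because $(p\wedge p')(B)=\inf_C[p(B\cap C)+p'(B\setminus C)]$, with
$C$ ranging over a countable generating algebra.
\end{itemize}

Consider random elements $X_i,\bar X_i$ of a metric space, indexed by $N\ge2$
and $i\le N$. Write $X_i\approx\bar X_i$ if
\[
\lim_{N\to\infty}\max_{i\le N}P\bigl(\operatorname{dist}(X_i,\bar X_i)>r\bigr)=0
\qquad\text{for every }r>0.
\]
For a bounded metric this is equivalent to
$\max_iE[\operatorname{dist}(X_i,\bar X_i)]\to0$. Finite products carry the
sum metric, so the relation can be checked coordinate by coordinate.

\begin{lemma}\label{lem:map}
Let $f$ be a continuous map from a Polish space to a metric space. If
$X_i\approx\bar X_i$ and the laws of all the $\bar X_i$ form a tight family,
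then $f(X_i)\approx f(\bar X_i)$.
\end{lemma}

\begin{proof}
Fix $r,\eta>0$, and choose a compact $C$ with $P(\bar X_i\notin C)\le\eta$ for
all $N$ and $i$. By compactness and continuity, there is $r'>0$ such that
$\operatorname{dist}(f(x),f(\bar x))\le r$ whenever $\bar x\in C$ and
$\operatorname{dist}(x,\bar x)\le r'$. Hence
\[
P\bigl(\operatorname{dist}(f(X_i),f(\bar X_i))>r\bigr)
\le\eta+P\bigl(\operatorname{dist}(X_i,\bar X_i)>r'\bigr).
\]
Take the maximum over $i$, let $N\to\infty$, and then let $\eta\to0$.
\end{proof}

\begin{proposition}\label{prop:unif}
As $N\to\infty$,
\[
\varepsilon_N:=\sup_{\pi\in\Pi}
\bigl|W_1^{(N)}(\pi,\pi^*,\dots,\pi^*)-J_{\bmu^*}(\pi)\bigr|\longrightarrow0.
\]
\end{proposition}

\begin{proof}
For each $N$, let $\pi^1\in\Pi$ be arbitrary (it may depend on $N$), and let
$\pi^i=\pi^*$ for $i\ge2$. It suffices to show that
$W_1^{(N)}(\pi^1,\dots,\pi^N)-J_{\bmu^*}(\pi^1)\to0$.

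\smallskip
\emph{The coupling.} Bars denote the variables of the copies. Let
$s_i(0)=\bar s_i(0)$ have law $\kappa_0$, independently over $i$. In period
$t$, draw the following pairs in turn, independently over $i$ given all
earlier draws:
\begin{itemize}
\item $(y_i(t),\bar y_i(t))$ from the maximal coupling of
$l(\,\cdot\,|s_i(t))$ and $l(\,\cdot\,|\bar s_i(t))$;
\item $(a_i(t),\bar a_i(t))$ from the maximal coupling of
$\pi^i_t(\,\cdot\,|h_i(t),y_i(t))$ and
$\pi^i_t(\,\cdot\,|\bar h_i(t),\bar y_i(t))$;
\item $(s_i(t+1),\bar s_i(t+1))$ from the optimal coupling of
$q(\,\cdot\,|z_i(t))$ and $q(\,\cdot\,|\bar z_i(t))$, where
\[
z_i(t)=(s_i(t),a_i(t),d_t),\qquad
\bar z_i(t)=(\bar s_i(t),\bar a_i(t),\mu_t^*).
\]
\end{itemize}
The unbarred variables follow \eqref{eq:dyn}, so they form the $N$-agent game.
At each draw, the conditional law of the new barred variables is a product
whose $i$th factor depends only on the past of copy $i$. Hence the copies are
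independent, and copy $i$ has law $P^{\pi^i,\bmu^*}$.

In particular, the law of $(\bar\bs_i,\bar\ba_i)$ lies in
$\Theta(\cR,\bmu^*)$. This set is compact by Lemma~\ref{lem:compact} and
Proposition~\ref{prop:cont}, hence tight by Prokhorov's theorem. This supplies
the tightness in each use of Lemma~\ref{lem:map} below.

\smallskip
\emph{The induction.} We claim that, for every $t$,
\begin{equation}\label{eq:ind}
s_i(t)\approx\bar s_i(t)\qquad\text{and}\qquad
\max_iP\bigl(h_i(t)\ne\bar h_i(t)\bigr)\to0.
\end{equation}
This is trivial for $t=0$. Suppose it holds for some $t\le T$.

Let $e_t$ be the empirical measure of $\bar s_2(t),\dots,\bar s_N(t)$. These
variables are independent, and they have law $\mu_t^*$ by
Definition~\ref{def:mfe}. Empirical measures of an i.i.d.\ sequence converge
weakly to the common law almost surely \cite[Theorem~11.4.1]{Dud}, so
$E[D(e_t,\mu_t^*)]\to0$. The triangle inequality gives
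\[
D(d_t,\mu_t^*)\le\frac1N\sum_{i=1}^N\rho\bigl(s_i(t),\bar s_i(t)\bigr)
+\frac1N+D(e_t,\mu_t^*).
\]
Taking expectations, we obtain $d_t\approx\mu_t^*$.

If $h_i(t)=\bar h_i(t)$ and $y_i(t)=\bar y_i(t)$, the two action laws
coincide, and so $a_i(t)=\bar a_i(t)$ almost surely. Therefore
\[
P\bigl(h_i(t+1)\ne\bar h_i(t+1)\bigr)\le P\bigl(h_i(t)\ne\bar h_i(t)\bigr)
+E\bigl\|l(\,\cdot\,|s_i(t))-l(\,\cdot\,|\bar s_i(t))\bigr\|_{TV}.
\]
The right side tends to zero uniformly in $i$, by \eqref{eq:ind},
Assumption~\ref{as}(c) and Lemma~\ref{lem:map}. In particular
$a_i(t)\approx\bar a_i(t)$, and thus
\begin{equation}\label{eq:z}
z_i(t)\approx\bar z_i(t).
\end{equation}
Now Assumption~\ref{as}(b) and Lemma~\ref{lem:map} give
\[
\max_iE\bigl[\rho(s_i(t+1),\bar s_i(t+1))\bigr]
=\max_iE\bigl[D\bigl(q(\,\cdot\,|z_i(t)),q(\,\cdot\,|\bar z_i(t))\bigr)\bigr]
\to0.
\]
This proves \eqref{eq:ind} for $t+1$.

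\smallskip
\emph{The costs.} We have obtained \eqref{eq:z} for all $t\le T$. By
Lemma~\ref{lem:map},
$G(\bs_i,\ba_i,\bd)\approx G(\bar\bs_i,\bar\ba_i,\bmu^*)$. Since $G$ is
bounded,
\[
\bigl|W_1^{(N)}(\pi^1,\dots,\pi^N)-J_{\bmu^*}(\pi^1)\bigr|
\le E\bigl|G(\bs_1,\ba_1,\bd)-G(\bar\bs_1,\bar\ba_1,\bmu^*)\bigr|\to0.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
By symmetry we need only consider Agent~1. For every $\pi\in\Pi$,
\[
W_1^{(N)}(\pi^*,\dots,\pi^*)\le J_{\bmu^*}(\pi^*)+\varepsilon_N
\le J_{\bmu^*}(\pi)+\varepsilon_N
\le W_1^{(N)}(\pi,\pi^*,\dots,\pi^*)+2\varepsilon_N.
\]
By Proposition~\ref{prop:unif}, $2\varepsilon_N\le\varepsilon$ for all large
$N$.
\end{proof}

\section{Infinite Horizon Cost Function}\label{sec:inf}

The truncation argument of \cite[Section~7]{SBR} now applies under
Assumption~\ref{as} alone. Suppose $\beta<1$, and let $W_i^{(N,\infty)}$ be
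the cost with $T=\infty$, policies being infinite sequences of kernels. Put
$\theta=\frac{\lambda K}{1-\beta}\exp\bigl(\frac{\lambda K}{1-\beta}\bigr)$.

\begin{theorem}\label{thm:inf}
Let Assumption~\ref{as} hold, let $\beta<1$ and $\varepsilon>0$, and choose
$T$ with $\theta\beta^{T+1}<\varepsilon/3$. Let $\pi^\infty$ agree up to time
$T$ with the policy of a mean-field equilibrium for horizon $T$, and be
arbitrary afterwards. Then $(\pi^\infty,\dots,\pi^\infty)$ is an
$\varepsilon$-Nash equilibrium for the costs $W_i^{(N,\infty)}$ whenever
$N\ge N(\varepsilon/3)$, with $N(\cdot)$ as in Theorem~\ref{thm:nash}.
\end{theorem}

\begin{proof}
The exponent in the cost is at most $\lambda K/(1-\beta)$, and the terms after
time $T$ contribute at most $\lambda K\beta^{T+1}/(1-\beta)$. By the mean
value theorem, $|W_i^{(N,\infty)}-W_i^{(N)}|\le\theta\beta^{T+1}$ for every
profile. Apply this to both sides of the $\varepsilon/3$-Nash inequality given
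by Theorem~\ref{thm:nash}.
\end{proof}

\section{An Example}\label{sec:ex}

Consider the additive noise model of \cite{SBR}. Here $\sS=\sY=\mathbb R$, the
set $\sA\subset\mathbb R$ is compact, and
\begin{align*}
s_i(t+1)&=\int f(s_i(t),a_i(t),s')\,d_t(ds')+\sigma(s_i(t),a_i(t))\,\xi_i(t),\\
y_i(t)&=\varphi(s_i(t))+\zeta_i(t),
\end{align*}
with independent standard normal noises $\xi_i(t)$ and $\zeta_i(t)$. Let
$m(s,a,\mu)=\int b(s,a,s')\,\mu(ds')$. Suppose that $f$ and $b\ge0$ are
bounded and continuous, and that $\sigma$ and $\varphi$ are continuous. Parts
(a) and (b) of Assumption~\ref{as} follow from \eqref{eq:joint}. Part (c)
holds because a normal law of unit variance depends continuously on its mean
in total variation. So Theorems~\ref{thm:exist} and~\ref{thm:nash} apply for
every $\kappa_0$, with no convexity, Lipschitz or nondegeneracy condition.

In particular, $\sigma\equiv0$ is allowed. Then $q$ takes Dirac values, so it
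is continuous in $\mu$ in total variation, as \cite[Assumption~2(a)]{SBR}
requires, only if it does not depend on $\mu$.

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{as}, we proved that finite-horizon mean-field equilibria
exist and that each of them yields approximate Nash equilibria of large games.
Both proofs depend on the continuity of the observation kernel in total
variation. In the first it provides a common reference measure for the
observations. In the second it lets an agent and its copy share their history
with high probability. The argument gives no rate for $N(\varepsilon)$.

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional
Analysis}, 3rd ed., Springer, 2006.

\bibitem{Bil} P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd
ed., Wiley, 1999.

\bibitem{Dud} R.~M. Dudley, \emph{Real Analysis and Probability}, Cambridge
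University Press, 2002.

\bibitem{FKZ} E.~A. Feinberg, P.~O. Kasyanov and M.~Z. Zgurovsky, Partially
observable total-cost Markov decision processes with weakly continuous
transition probabilities, \emph{Math. Oper. Res.} 41 (2016).

\bibitem{FP} W.~H. Fleming and E.~Pardoux, Optimal control for partially
observed diffusions, \emph{SIAM J. Control Optim.} 20 (1982).

\bibitem{HY} I.~Hogeboom-Burr and S.~Y\"uksel, Sequential stochastic control
(single or multi-agent) problems nearly admit change of measures with
independent measurements, arXiv:2111.15120.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines, Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J.
Math.} 2 (2007).

\bibitem{MW} P.~R. Milgrom and R.~J. Weber, Distributional strategies for
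games with incomplete information, \emph{Math. Oper. Res.} 10 (1985).

\bibitem{MP} M.~Motte and H.~Pham, Mean-field Markov decision processes with
common noise and open-loop controls, arXiv:1912.07883.

\bibitem{SBRmn} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky, Markov--Nash
equilibria in mean-field games with discounted cost, \emph{SIAM J. Control
Optim.} 56 (2018); arXiv:1612.07878.

\bibitem{SBRpo} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky, Approximate Nash
equilibria in partially observed stochastic games with mean-field
interactions, \emph{Math. Oper. Res.} 44 (2019); arXiv:1705.02036.

\bibitem{SBRrs} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky, Discrete-time
risk-sensitive mean-field games, arXiv:1808.03929.

\bibitem{SBR} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky, Partially observed
discrete-time risk-sensitive mean field games, \emph{Dyn. Games Appl.},
published online 2022; arXiv:2003.11987.

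\bibitem{SY} N.~Saldi and S.~Y\"uksel, Geometry of information structures,
strategic measures and associated control topologies, arXiv:2010.07377.

\bibitem{SSY} S.~Sanjari, N.~Saldi and S.~Y\"uksel, Nash equilibria for
exchangeable team-against-team games, their mean-field limit, and the role of
common randomness, \emph{SIAM J. Control Optim.} 62 (2024).

\bibitem{Szn} A.-S. Sznitman, Topics in propagation of chaos, in \emph{\'Ecole
d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464,
Springer, 1991.

\bibitem{Vil} C.~Villani, \emph{Optimal Transport: Old and New}, Springer,
2009.

\bibitem{Wit} H.~S. Witsenhausen, Equivalent stochastic control problems,
\emph{Math. Control Signals Systems} 1 (1988).

\bibitem{Yuk} S.~Y\"uksel, A universal dynamic program and refined existence
results for decentralized stochastic control, \emph{SIAM J. Control Optim.} 58
(2020); arXiv:1803.05811.

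\bibitem{ZZY} X.~Zhang, X.~Zhang and W.~Yao, Partially observed mean field
games without perfect recall: optimality conditions and equilibria,
arXiv:2609.00880.

\end{thebibliography}

\end{document}
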